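# A Short Proof of Chen's Theorems on Nonparametric Estimation of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen (2008) showed that the unsmoothed and kernel estimators of expected shortfall have the same normal limit, and that smoothing with bandwidth $h$ adds a bias of order $h^2$ without changing the variance at order $h/n$. This paper gives a short proof of these results that needs no expansion of either quantile estimator. The losses are stationary and geometrically $\alpha$-mixing, with more than two moments and a density that is positive and Lipschitz near the quantile. The kernel is a symmetric density with finite variance and mild decay, and $h$ lies roughly between $n^{-1/2}$ and $n^{-1/4}$. The normal limits require a positive long-run variance. The kernel variance formula uses one further condition, which holds for compactly supported and Gaussian kernels and whenever the loss density is bounded. An example shows that the formula can fail without it.

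**KEYWORDS:** expected shortfall, kernel estimator, strong mixing, value at risk

## 1. INTRODUCTION

Value at risk (VaR) gives the level that a loss exceeds with a prescribed small probability. Expected shortfall (ES) gives the mean loss beyond that level. Write $X_t$ for the value of an asset at time $t$ and $Y_t=-\log(X_t/X_{t-1})$ for the loss. Suppose that $\{Y_t\}$ is strictly stationary with continuous distribution function $F$. For fixed $p\in(0,1)$, the two measures are

$$\nu_p=\inf\{x:F(x)\ge 1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p).\tag{1}$$

The ES can be estimated by averaging the largest losses, or by the kernel method of Scaillet (2004). For the VaR, smoothing lowers the variance by a term of order $h/n$ (Chen and Tang, 2005). The main finding of Chen (2008) is that the ES has no such term. His first theorem gives the normal limit of the unsmoothed estimator. His second, which carries this finding, gives the normal limit, bias and second-order variance of the kernel estimator.

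Later work has revisited the unsmoothed case. Zwingmann and Holzmann (2016) removed the density assumption for independent data. Wu, Yu, Balakrishnan and Wang (2022) obtained a Bahadur-type representation for a related estimator under $\varphi$-mixing. The shortest route to the normal limit that I know is a deterministic inequality for integrated quantiles, used by Wei and Zitikis (2023) and by Gribkova, Wang and Zitikis (2025). That argument controls the remainder in probability, which does not determine a variance. Moreover, Scaillet's estimator is not the integrated quantile of the smoothed distribution.

For the second theorem, the only proof I know is Chen's. It expands the estimator in the error of the kernel VaR and imports the bias and variance expansions of Chen and Tang (2005). It then evaluates two variances and a covariance to order $h/n$. Each contains a multiple of $\nu_p^2f(\nu_p)h/n$, where $f=F'$, and the three multiples cancel.

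The proof given here avoids all of these steps. Both estimators commute with translations, so one may assume $\nu_p=0$. Moving the threshold near zero then mainly reweights losses that are themselves near zero. Hence the estimated threshold can be replaced by the true one, with an error that is negligible *in mean square*. What remains is a sample mean. No Bahadur representation, exponential inequality or empirical process theorem is needed, and the central limit theorem is applied only to one fixed stationary sequence.

Some ingredients are old. The insensitivity of the ES to the threshold underlies the minimization formula of Rockafellar and Uryasev (2000) and the inequality of Wei and Zitikis. Chen himself centres at $\nu_p$ and uses a shrinking window when he treats the unsmoothed estimator. For the normal limit of that estimator alone, I claim no gain in brevity over Wei and Zitikis. The contribution is the mean-square bound in Lemma 2, which covers both estimators and replaces the second-order calculation.

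Section 2 defines the estimators and Section 3 states the results. Section 4 gives the example concerning the tails of the kernel. All proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered losses, and let $\hat\nu_p=Y_{([n(1-p)]+1)}$, the $\lceil np\rceil$-th largest. The unsmoothed estimator is

$$\hat\mu_p=\frac{\sum_{t=1}^nY_tI(Y_t\ge\hat\nu_p)}{\sum_{t=1}^nI(Y_t\ge\hat\nu_p)}.\tag{2}$$

For a probability density $K$ and a bandwidth $h>0$, put $G(u)=\int_u^\infty K(v)\,dv$, $G_h(u)=G(u/h)$ and $K_h(u)=h^{-1}K(u/h)$. The smoothed survival function is

$$S_h(x)=n^{-1}\sum_{t=1}^nG_h(x-Y_t).\tag{3}$$

Let $\hat\nu_{p,h}$ be the smallest solution of $S_h(x)=p$. The kernel estimator is

$$\hat\mu_{p,h}=(np)^{-1}\sum_{t=1}^nY_tG_h(\hat\nu_{p,h}-Y_t).\tag{4}$$

In both (2) and (4), the weights on the $Y_t$ sum to one and are unchanged when a constant is added to every loss. Both estimators therefore shift by that constant, as $\mu_p$ does.

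## 3. MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all $A\in\sigma(Y_t:t\le i)$ and all $B\in\sigma(Y_t:t\ge i+k)$. The following conditions are used.

**(i)** The sequence $\{Y_t\}$ is strictly stationary, $\alpha(k)\le C\rho^k$ for some $\rho\in(0,1)$, and $E|Y_1|^{2+\delta}<\infty$ for some $\delta>0$.

**(ii)** $F$ has a density $f$ that is Lipschitz on an interval $\mathcal B=[\nu_p-\epsilon,\nu_p+\epsilon]$ with $\epsilon>0$, and $f(\nu_p)>0$.

**(iii)** $K$ is a symmetric probability density, $\sigma_K^2=\int u^2K(u)\,du<\infty$, and $(1+|u|)K(u)$ is bounded.

**(iv)** $nh^4\to0$, and $nh^{2+\beta}\to\infty$ for some $\beta>0$.

Put $Z_t=(Y_t-\nu_p)^+$ and $\gamma(k)=\operatorname{Cov}(Z_1,Z_{k+1})$, and define

$$\sigma_0^2(p;n)=\gamma(0)+2\sum_{k=1}^{n-1}\gamma(k).$$

Under (i) this converges to a finite limit $\sigma_0^2(p)$. Write $\|\cdot\|_r$ for the $L^r$ norm.

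**Theorem 1.** *Assume (i) and (ii), and that there are no ties near the quantile: $P(Y_1=Y_{k+1}\in\mathcal B)=0$ for every $k\ge1$. Then, for every $\kappa>0$,*

$$\Big\|\hat\mu_p-\mu_p-(np)^{-1}\sum_{t=1}^n(Z_t-EZ_t)\Big\|_2=O(n^{-1+\kappa}).\tag{5}$$

*If $\sigma_0^2(p)>0$, then $\sqrt n\,p\,\sigma_0^{-1}(p;n)(\hat\mu_p-\mu_p)\xrightarrow{d}N(0,1)$.*

Chen's remainder is $o_p(n^{-3/4+\kappa})$. The bound (5) has a faster rate and holds in mean square. It therefore also shows that $\hat\mu_p$ has bias $O(n^{-1+\kappa})$ and variance $p^{-2}n^{-1}\sigma_0^2(p;n)+O(n^{-3/2+\kappa})$.

**Theorem 2.** *Assume (i)–(iv). If $\sigma_0^2(p)>0$, then*

$$\sqrt n\,p\,\sigma_0^{-1}(p;n)(\hat\mu_{p,h}-\mu_p)\xrightarrow{d}N(0,1).\tag{6}$$

*Whether or not $\sigma_0^2(p)>0$,*

$$E\hat\mu_{p,h}-\mu_p=-\tfrac12p^{-1}\sigma_K^2f(\nu_p)h^2+o(h^2).\tag{7}$$

*Suppose, in addition to (i)–(iv), that*

**(v)** *at least one of $|u|^3K(u)$ and $f(u)$ is bounded on $\mathbb R$.*

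*Then*

$$\operatorname{Var}(\hat\mu_{p,h})=p^{-2}n^{-1}\sigma_0^2(p;n)+o(n^{-1}h).\tag{8}$$

Under (i)–(v) and the no-ties condition, the two theorems give

$$\operatorname{MSE}(\hat\mu_{p,h})-\operatorname{MSE}(\hat\mu_p)=\tfrac14p^{-2}\sigma_K^4f^2(\nu_p)h^4+o(h^4+n^{-1}h).$$

Thus smoothing brings no gain of order $h/n$. If $nh^3$ stays away from zero, it increases the mean squared error for all large $n$.

Chen works under (i) with stronger regularity assumptions, which compare with the present ones as follows.¹

- His density has two continuous derivatives near $\nu_p$, so it is Lipschitz there. Positivity of $f(\nu_p)$ and of the limiting variance is implicit in his arguments, which divide by both.
- His joint distribution functions of $(Y_1,Y_{k+1})$ have bounded second partial derivatives near $(\nu_p,\nu_p)$. This excludes ties there, because the diagonal is covered by $m$ squares, each of probability $O(m^{-2})$. Theorem 2 needs no condition on these joint distributions.
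- His kernel has a bounded Lipschitz derivative. If $|K'|\le L$, then the region under $K$ contains a triangle of area $K(u)^2/(2L)$ on the side of $u$ away from the origin. Hence $(1+u^2)K(u)^2\le2L(1+\sigma_K^2)$, which gives the bound in (iii).
- His bandwidth satisfies $nh^{3-\beta}\to\infty$ for every $\beta>0$ and $nh^4\log^2n\to0$. These imply (iv).

Condition (v) is the subject of the next section.

¹ The copy of Chen (2008) available to me is partly illegible. His conditions and statements are reported from its legible parts and from memory. No proof below relies on that paper.

## 4. AN EXAMPLE ON THE TAILS OF THE KERNEL

Given (iii), condition (v) is automatic whenever $K(u)$ is nonincreasing for large $u$, because then $u^3K(u)\le8\int_{u/2}^uv^2K(v)\,dv$ for large $u$. This covers all compactly supported kernels and the Gaussian kernel. For kernels with irregular tails, smoothness of $K$ and local smoothness of $f$ are not enough.

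**Proposition 1.** *Let $p\in(0,1)$ and $h=n^{-3/10}$. There exist bounded i.i.d. losses, with density constant and positive near $\nu_p$, and a smooth kernel satisfying (iii), with $K'$ and $K''$ bounded, for which (8) is false.*

In the example, a distant bump of the kernel meets a pole of the density. All the conditions listed after Theorem 2 hold. So if kernels of unbounded support are allowed, some condition like (v) must be part of any correct statement of (8). The proofs of the theorems do not use Proposition 1.

## APPENDIX: PROOFS

Write $P_ng=n^{-1}\sum_{t=1}^ng(Y_t)$, and let sd denote standard deviation. Constants $C$ do not depend on $n$, $x$ or $g$, and $n$ is taken large. Three classical facts hold under (i).

First, the inequality of Davydov (1968) states that

$$|\operatorname{Cov}\{g(Y_1),g(Y_{k+1})\}|\le C\alpha(k)^{\delta/(2+\delta)}\|g(Y_1)\|_{2+\delta}^2 .$$

In particular $\sum_kk|\gamma(k)|<\infty$. With $\bar Z=n^{-1}\sum_t Z_t$, summing covariances gives

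$$\operatorname{sd}(P_ng)\le Cn^{-1/2}\|g(Y_1)\|_{2+\delta},\qquad \operatorname{Var}\bar Z=n^{-1}\sigma_0^2(p;n)+O(n^{-2}).\tag{A.1}$$

Second, for bounded $g$ and each even integer $r\ge2$,

$$\|P_ng-EP_ng\|_r\le C_rn^{-1/2}\sup|g|.\tag{A.2}$$

See Yokoyama (1980) and Doukhan and Portal (1983).²

Third, the central limit theorem of Ibragimov (1962) applies to any strictly stationary sequence with $2+\delta$ moments and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. When $\sigma_0^2(p)>0$, it gives

$$\sqrt n(\bar Z-E\bar Z)\xrightarrow{d}N\{0,\sigma_0^2(p)\}.\tag{A.3}$$

² The argument of Doukhan and Portal shows that $C_r$ does not depend on $g$. Let $g(Y_t)$ be centred and bounded by one, and let $A_r$ be the sum of $|E\prod_i g(Y_{t_i})|$ over $1\le t_1\le\dots\le t_r\le n$. Factorizing an expectation at its largest gap $k$ costs at most $4\alpha(k)$, with $\alpha(0)=1$. At most $nr(k+1)^{r-2}$ tuples have largest gap $k$. So $A_1=0$ and $A_r\le\sum_{m=1}^{r-1}A_mA_{r-m}+C_rn$, whence $A_r\le C_r'n^{r/2}$. Finally, $E\{\sum_t g(Y_t)\}^r\le r!A_r$.

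**Normalization.** By the last paragraph of Section 2, assume from now on that $\nu_p=0$. Then $Z_t=Y_t^+$ and $E\bar Z=p\mu_p$.

To treat both estimators together, let $h=0$ denote the unsmoothed case, with $G_0(u)=I(u\le0)$. Write $\hat\nu$ for $\hat\nu_p$ or $\hat\nu_{p,h}$, as appropriate. Both lemmas assume (i) and (ii), and also (iii) and (iv) when $h>0$. Fix a small $\kappa>0$ and put

$$T(x)=n^{-1}\sum_{t=1}^nY_tG_h(x-Y_t),\qquad a=n^{-(1-\kappa)/2},\qquad \Omega_n=\{|\hat\nu|\le a\}.$$

When $h>0$, take $\kappa<\frac12-\frac1{2+\beta}$. Then (iv) gives

$$h^2=o(a),\qquad a=o(h),\qquad a^2=o(hn^{-1/2}).\tag{A.4}$$

Also, $\sigma_K^2<\infty$ implies $u^2G(u)\to0$ as $u\to\infty$. Therefore

$$\sup_{|y|>\epsilon}|y|\,G\{|y|/(2h)\}=o(h^2).\tag{A.5}$$

**Lemma 1.** *$P(\Omega_n^c)=O(n^{-m})$ for every $m$.*

*Proof.* The bound $|1-F(y)-p+f(0)y|\le Cy^2$ holds for $|y|\le\epsilon$ by (ii), and trivially for $|y|>\epsilon$. Now $ES_0(x)=1-F(x)$ and $ES_h(x)=\int\{1-F(x-hu)\}K(u)\,du$. In both cases,

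$$ES_h(\pm a)=p\mp f(0)a+O(a^2+h^2)=p\mp f(0)a+o(a).$$

If $\hat\nu>a$ then $S_h(a)\ge p$, and if $\hat\nu<-a$ then $S_h(-a)\le p$. So on $\Omega_n^c$, one of $S_h(\pm a)$ differs from its mean by at least $f(0)a/2$. By (A.2) and Markov's inequality, this has probability $O\{(a\sqrt n)^{-r}\}=O(n^{-r\kappa/2})$ for every even $r$. $\square$

**Lemma 2.** *Let $R=T(\hat\nu)-T(0)$. If $h=0$, or if $h>0$ and (v) holds, then $\|R\|_2=O(a^2)$. If $h>0$, then $\|R\|_2=o(h^2)$ with or without (v).*

*Proof.* Since $0\le G_h\le1$, we always have $|R|\le M:=n^{-1}\sum_t|Y_t|$. Hölder's inequality and Lemma 1 give

$$\|MI(\Omega_n^c)\|_2\le\|Y_1\|_{2+\delta}\,P(\Omega_n^c)^{\delta/(4+2\delta)}=O(n^{-1}).\tag{A.6}$$

It remains to bound $R$ on $\Omega_n$.

Let $h=0$. Only losses in $[-a,a]$ contribute to $R$, so $|R|\le a\,n^{-1}\sum_tI(|Y_t|\le a)$. The average has mean $O(a)$ and standard deviation $O(n^{-1/2})$, which proves the claim.

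Let $h>0$. Then

$$R=-\int_0^{\hat\nu}D(x)\,dx,\qquad D(x)=n^{-1}\sum_{t=1}^nY_tK_h(x-Y_t).$$

For $|x|\le a\le h$ and $y=x+hu$, we have $|y|K_h(x-y)\le(1+|u|)K(u)\le C$. Hence $\operatorname{sd}D(x)\le Cn^{-1/2}$ by (A.1).

For the mean, note that $yf(y)I(|y|\le\epsilon)$ differs from $f(0)y$ by at most $Cy^2$ on the whole line. Integrating against $K_h(x-y)$ gives

$$ED(x)=f(0)x+O(x^2+h^2)+\tau(x),\qquad \tau(x)=\int_{|y|>\epsilon}yK_h(x-y)f(y)\,dy.\tag{A.7}$$

Thus $\|D(x)\|_2\le Ca+|\tau(x)|$ for $|x|\le a$. By Minkowski's inequality,

$$\|RI(\Omega_n)\|_2\le\int_{-a}^a\|D(x)\|_2\,dx\le Ca^2+\int_{-a}^a|\tau(x)|\,dx.$$

If $K$ has compact support, then $\tau$ vanishes on $[-a,a]$ for large $n$, and the proof is complete because $a^2=o(h^2)$.

For general $K$, use $|y-x|\ge|y|/2$, valid for $|x|\le a$ and $|y|>\epsilon$. It gives $\int_{-a}^aK_h(x-y)\,dx\le G\{|y|/(2h)\}$, so $\int_{-a}^a|\tau|=o(h^2)$ by (A.5). This proves the last claim. With $y=x+hu$, the same inequality gives

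$$|\tau(x)|\le2\int_{|u|\ge\epsilon/(2h)}|u|K(u)\,hf(x+hu)\,du.$$

If $f$ is bounded, this is $O(h^2)$ because $\sigma_K^2<\infty$. If $|u|^3K(u)$ is bounded, it is $O(h^2)$ because $|u|K(u)\le Ch^2$ on the range of integration and $hf(x+hu)$ integrates to one. So under (v), $\int_{-a}^a|\tau|=O(ah^2)=O(a^2)$. $\square$

**Proof of Theorem 1.** Take $h=0$, so that $T(0)=\bar Z$. Let $N\ge\lceil np\rceil$ be the denominator in (2). Then $p\hat\mu_p=(np/N)T(\hat\nu)$, and so

$$|p\hat\mu_p-T(\hat\nu)|\le(1-np/N)M.$$

On $\Omega_n$ there is almost surely no tie at $\hat\nu$. Hence $N=\lceil np\rceil$ there, and $1-np/N\le(np)^{-1}$. Together with (A.6), this gives $\|p\hat\mu_p-T(\hat\nu)\|_2=O(n^{-1})$.

Lemma 2 now yields $\|p\hat\mu_p-\bar Z\|_2=O(n^{-1+\kappa})$, which is (5). The normal limit follows from (A.3). $\square$

**Proof of Theorem 2.** By the symmetry of $K$,

$$yG_h(-y)=y^+-w(y),\qquad w(y)=|y|\,G(|y|/h).$$

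Since $p\hat\mu_{p,h}=T(\hat\nu)$, we have the exact decomposition

$$p\hat\mu_{p,h}=\bar Z-P_nw+R.\tag{A.8}$$

The function $uG(u)$ is bounded on $[0,\infty)$ and vanishes at $0$ and at infinity. So $w/h$ is uniformly bounded and tends to zero pointwise. Bounded convergence gives $\|w(Y_1)\|_{2+\delta}=o(h)$, and (A.1) then gives

$$\operatorname{sd}(P_nw)=o(hn^{-1/2}).\tag{A.9}$$

By (A.5), the region $|y|>\epsilon$ contributes $o(h^2)$ to $Ew(Y_1)$. Also $\int_{-\infty}^\infty|u|G(|u|)\,du=\sigma_K^2/2$ by Fubini's theorem. Dominated convergence therefore gives

$$EP_nw=h^2\int_{|u|\le\epsilon/h}|u|G(|u|)f(hu)\,du+o(h^2)=\tfrac12\sigma_K^2f(0)h^2+o(h^2).\tag{A.10}$$

Taking expectations in (A.8) and using $\|R\|_2=o(h^2)$ proves (7).

Since $h^2=o(n^{-1/2})$, Lemma 2, (A.9) and (A.10) give $\|R-P_nw\|_2=o(n^{-1/2})$. So (6) follows from (A.3).

Under (v), Lemma 2, (A.4) and (A.9) give $\operatorname{sd}(R-P_nw)=o(hn^{-1/2})$. As $\operatorname{sd}\bar Z=O(n^{-1/2})$, the Cauchy–Schwarz inequality yields

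$$\operatorname{Var}(p\hat\mu_{p,h})=\operatorname{Var}\bar Z+o(n^{-1}h).$$

By (A.1), this is (8). $\square$

**Proof of Proposition 1.** Let $f$ equal $c_0$ on $[-\frac12,\frac12]$, $c_1|y-1|^{-9/10}$ on $[\frac34,\frac54]$, $c_2$ on $[-3,-2]$, and zero elsewhere. Choose the positive constants so that $f$ is a density and $P(Y_1>0)=p$. Then $\nu_p=0$, and we may take $\epsilon=\frac12$.

Let $\phi\ge0$ be smooth and supported on $[-1,1]$, with $\phi(0)>0$. With $h_j=8^{-j}$ and a normalizing constant $c$, define

$$K(u)=c\sum_{j\ge1}h_j^{7/4}\,\phi\big\{(|u|-h_j^{-1})/h_j^{1/2}\big\}.$$

The bumps are disjoint, and $K'$, $K''$ and $(1+|u|)K(u)$ are bounded. Also $\sigma_K^2\le C\sum_jh_j^{1/4}<\infty$.

Work along $n=2^{10j}$, for which $h=h_j$. Take $a=n^{-0.49}$, which satisfies (A.4). For $|x|\le a$, only the $j$-th bump contributes to $\tau(x)$, and

$$\tau(x)=c\,h^{3/4}E\big[Y_1\phi\{(Y_1-1-x)/h^{3/2}\}\big].$$

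For small $s$, $P(|Y_1-1|\le s)$ is a constant multiple of $s^{1/10}$. Hence $\lambda:=\tau(0)$ is positive and of exact order $h^{9/10}=n^{-0.27}$. Since $\phi$ is Lipschitz and $a\le h^{3/2}$,

$$|\tau(x)-\lambda|\le C\lambda ah^{-3/2}=C\lambda n^{-0.04}.$$

By (A.7) and the bound on $\operatorname{sd}D(x)$, it follows that $\|D(x)-\lambda\|_2\le C\lambda n^{-0.04}$ on $[-a,a]$. Put $\xi=\hat\nu I(\Omega_n)$. Integrating as in Lemma 2 gives

$$\|R+\lambda\xi\|_2=O(a\lambda n^{-0.04}+n^{-1})=o(\lambda n^{-1/2}).\tag{A.11}$$

Similarly, uniformly on $[-a,a]$, the average $-S_h'(x)=n^{-1}\sum_tK_h(x-Y_t)$ has mean $c_0+O(h^2+\lambda)$ and standard deviation $O(h^{-1}n^{-1/2})$. So $\|S_h'(x)+c_0\|_2=O(n^{-0.2})$. Integrating from $0$ to $\hat\nu$ on $\Omega_n$, and using Lemma 1 on its complement, gives

$$\|S_h(0)-p-c_0\xi\|_2=O(an^{-0.2})=o(n^{-1/2}).\tag{A.12}$$

By (A.8), (A.9), (A.11), (A.12) and $h=o(\lambda)$, the variable $p\hat\mu_{p,h}$ differs from $\bar Z-\lambda c_0^{-1}S_h(0)$ by a term with standard deviation $o(\lambda n^{-1/2})$. Independence gives $\operatorname{Var}S_h(0)\le n^{-1}$ and

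$$n\operatorname{Cov}\{\bar Z,S_h(0)\}\to\operatorname{Cov}\{Y_1^+,I(Y_1>0)\}=p(1-p)\mu_p>0.$$

Consequently,

$$np^2\operatorname{Var}(\hat\mu_{p,h})-\sigma_0^2(p;n)=-\{2c_0^{-1}p(1-p)\mu_p+o(1)\}\,\lambda.$$

Since $\lambda/h\to\infty$, (8) fails. $\square$
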